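\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stable algorithms cannot evade chaos in non-reciprocal Gaussian flows with monotone covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A high-dimensional system with weakly non-reciprocal random interactions can be chaotic when started at random and yet possess stable attractors. We ask whether knowledge of the couplings can be used to start it on a regular orbit. We consider confined flows driven by a non-linear Gaussian force field with reciprocity $0\le\alpha<1$. The origin is assumed unstable and the covariance function monotone, as it is for every sign-symmetric force. The initial condition is computed from the couplings by any algorithm of bounded mean-square sensitivity, for instance a Lipschitz map or a bounded-degree polynomial, and is then perturbed by noise of arbitrarily small fixed strength. We prove that, with the large-size limit taken first, the maximal Lyapunov exponent is positive and nearby trajectories separate to a macroscopic distance on average. Both lower bounds are independent of the algorithm and of the noise strength. No stationary state is assumed.
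\end{abstract}

\maketitle

\paragraph*{Introduction --}
Neural circuits and ecosystems are often modeled by many variables coupled through random directed interactions. Such models are studied in two ways. One follows a trajectory from a random initial condition, using dynamical mean field theory (DMFT). The other counts the equilibria. When the interactions are almost reciprocal, the two give very different pictures.

The dynamical approach goes back to Sompolinsky, Crisanti and Sommers \cite{SCS}, who found a positive maximal Lyapunov exponent (MLE) in fully asymmetric networks. Partially symmetric couplings were considered in \cite{CS,CKLP,BBK,MBO}. Recently, Fournier and Urbani \cite{FU} integrated numerically the DMFT of Gaussian force fields with a reciprocity parameter $\alpha$, and concluded that a random initial condition leads to chaos for every $\alpha<1$. They also point out, following \cite{CKLP}, that a different attractor is reached from a gapped minimum of the reciprocal part of the force.

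Counting shows that regular attractors can be plentiful. In a closely related model, stable equilibria are exponentially numerous at large enough reciprocity, both on average \cite{BFK} and, according to a replica computation, typically \cite{LLR}; see also \cite{FPRU}. Whether they can suppress chaos is raised as an open question in \cite{LLR}. A random start does not settle this, because it makes no use of the couplings. One could switch off the non-reciprocal force and anneal, minimize the total force, or tune the initial condition by back-propagation through the flow.

For gradient systems, it has been conjectured that strictly stable states are computationally inaccessible \cite{BAKZ}. The closest result to ours is due to Huang and Sellke \cite{HS}. They prove this for low-degree algorithms in the Sherrington--Kirkpatrick model, and for Langevin dynamics with disorder-independent initialization in spherical spin glasses. Marginally stable states remain accessible in those systems. Rigorous DMFT is available for independent initial data \cite{BDG} and for data near a prescribed critical point \cite{DS}. Neither describes the output of a general algorithm.

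In this work we show that, for non-reciprocal Gaussian flows with an unstable origin and a monotone covariance, even marginal orbits are inaccessible. We take any initial condition produced by a stable algorithm, add an arbitrarily small amount of noise, and let $N\to\infty$ before $t\to\infty$. We prove that (i) the MLE is bounded below by a positive constant of the model, and (ii) so is the time-averaged distance between two noisy copies. The proof shows that an orbit with a small exponent would forget how it was prepared. It would then obey the usual DMFT equation, and we show that this equation forces expansion.

\paragraph*{The model --}
For $x,y\in\R^N$ write $\ip xy=x\cdot y/N$ and $\|x\|^2=\ip xx$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\tr=\Tr/N$. As in \cite{FU}, the dynamics is
\begin{equation}\label{flow}
\partial_t x=-\hat\mu(\|x\|^2)\,x+f(x),
\end{equation}
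where $\hat\mu$ is smooth and $f$ is a centered Gaussian field with
\begin{equation}\label{cov}
\E[f_i(x)f_j(y)]=\delta_{ij}\,h(\ip xy)+\alpha\,h'(\ip xy)\,\frac{y_ix_j}{N}.
\end{equation}
Here $0\le\alpha<1$, and $h(z)=\sum_{p\ge1}c_pz^p$ is a non-linear polynomial with $c_p\ge0$. The coupling strength is absorbed in $h$. The field is linear in a standard Gaussian vector $G\in\R^M$ of couplings; see the End Matter (EM). We make three assumptions.
\begin{itemize}
\item[(H1)] \emph{Confinement.} For some $q_+>0$, $\ q_+\hat\mu(q_+)>\limsup_N\E\max_{\|x\|^2=q_+}\ip x{f(x)}$.
\item[(H2)] \emph{Unstable origin.} $(1+\alpha)\sqrt{c_1}>\hat\mu(0)$.
\item[(H3)] \emph{Monotone covariance.} $h'\ge0$ on $[-q_+,q_+]$.
\end{itemize}
(H1) holds for large $q_+$ if $\hat\mu(q)/q^{(\deg h-1)/2}\to\infty$. (H3) holds for every odd $h$, that is, whenever $f(-x)=-f(x)$. This includes all mixtures of even $p$-spin interactions.

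A \emph{stable algorithm} is a sequence of locally Lipschitz maps $A:\R^M\to\R^N$ such that
\begin{equation}\label{alg}
\|A(G)\|^2\le q_0,\qquad \E|\nabla A(G)|^2\le L^2N,
\end{equation}
for some $q_0<q_+$ and $L<\infty$ independent of $N$. It may also use an independent random seed, which is a spectator in all our arguments. After radial projection on the ball $\|x\|^2\le q_0$, this class contains the Lipschitz algorithms of \cite{HS2,MS}. It also contains the polynomials of bounded degree with $\E\|A\|^2=O(1)$ of \cite{GJW}. A random start corresponds to $A=0$.

We start the flow from
\begin{equation}\label{init}
x(0)=A(G)+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathbf 1_N),\qquad 0<\sigma^2<q_+-q_0 .
\end{equation}
Let $x'(t)$ be a second trajectory with the same $A(G)$ and an independent noise $\xi'$. Let $U(t,s)=\partial x(t)/\partial x(s)$ be the tangent map, and set
\[
D_N(t)=|U(t,0)|^2/N,\qquad \Delta_N(t)=\|x(t)-x'(t)\|^2 .
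\]
Thus $D_N$ is the mean-square growth of an infinitesimal isotropic perturbation, whose rate defines the MLE in \cite{FU}.

\begin{theorem}
Let $0\le\alpha<1$ and assume (H1)--(H3). There is $\lambda>0$, depending only on $h,\hat\mu,\alpha,q_+$, with the following property. For every stable algorithm and every $\sigma$ as in \eqref{init}, the sequence $(D_N,\Delta_N)$ is tight for locally uniform convergence, and every subsequential limit in law $(D,\Delta)$ satisfies almost surely
\[
\text{\rm(i)}\quad\liminf_{t\to\infty}\frac{\ln D(t)}{2t}\ge\lambda,
\qquad\qquad
\text{\rm(ii)}\quad\liminf_{t\to\infty}\frac1t\int_0^t\Delta(s)\,\de s\ge\lambda .
\]
Without (H3), statement (i) holds almost surely on the event that the limiting correlation $C(t,s)$ of the trajectory satisfies $h'(C(t,s))\ge0$ for all $t,s$.
\end{theorem}

In particular, $D$ can neither stay bounded nor grow like a power, as it would along a stable or marginal orbit. Some restriction on $A$ is necessary: in the EM we exhibit models obeying (H1)--(H3) that have a stable equilibrium with a macroscopic basin. The threshold in (H2) is sharp. If the opposite strict inequality holds, the flow contracts near the origin, and $A=0$ with small $\sigma$ has a negative exponent.

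Below, $K$ and $c$ denote positive constants that depend only on $h,\hat\mu,\alpha,q_+$ and may change from line to line.

\paragraph*{Dynamical Mean Field Theory --}
The order parameters are the correlations of one and two replicas,
\[
C_N(t,s)=\E_\xi\ip{x(t)}{x(s)},\qquad \bar C_N(t,s)=\E_{\xi,\xi'}\ip{x(t)}{x'(s)} .
\]
They depend on $G$ and need not be self-averaging. With probability tending to one, they belong to the set $\mathcal X$ of pairs $(C,\bar C)$ of $K$-Lipschitz kernels on $[0,\infty)^2$, bounded by $q_+$, with $\bar C$ and $C-\bar C$ positive semidefinite. This set is compact and metrizable for locally uniform convergence.

Given a pair in $\mathcal X$, put $q(t)=C(t,t)$, $\mu(t)=\hat\mu(q(t))$ and $S=h'(C)$. The response function vanishes for $t<s$ and solves
\begin{equation}\label{R}
\partial_tR(t,s)=-\mu(t)R(t,s)+\alpha\int_s^tS(t,u)R(t,u)R(u,s)\,\de u,\qquad R(s,s)=1 .
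\end{equation}

The tangent map is described by ladder diagrams. A diagram on $[s,t]$ has two parallel copies of this interval, called rails. They carry finitely many marked times, which are paired by non-crossing lines drawn between the rails. A line joining times $u,u'$ on the same rail is an \emph{arch}, of weight $\alpha S(u,u')$. A line joining the two rails is a \emph{rung}, of weight $\theta S(u,u')$, where $0<\theta\le2$ is a parameter. Each rail has weight $\exp(-\int_s^t\mu)$. Let $d_\theta(t,s)$ be the total weight, integrated over the ordered marks. Since $k$ marks have at most $2^k$ non-crossing pairings, $d_\theta(t,s)\le e^{K(t-s)}$.

By iteration of \eqref{R}, the arch diagrams on one rail sum to $R$. Choose vectors $e(t)$ in a real Hilbert space $\mathcal H$ with scalar products $(e(t),e(s))=S(t,s)$. Summing the arches between consecutive rungs gives
\begin{equation}\label{vn}
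\begin{split}
d_\theta(t,s)&=\sum_{n\ge0}\theta^n|v_n(t,s)|^2,\qquad v_0=R,\\
v_n(t,s)&=\int R(t,u_1)R(u_1,u_2)\cdots R(u_n,s)\;e(u_1)\otimes\dots\otimes e(u_n)\,\de^nu .
\end{split}
\end{equation}
Define $\bar v_n$ in the same way, with the same $R$ but with vectors whose scalar products are $h'(\bar C)$. Set
\[
\bar d(t,s)=\sum_n|\bar v_n(t,s)|^2,\qquad \bar D(t,t')=\sum_n\big(\bar v_n(t,0),\bar v_n(t',0)\big).
\]
The Schur product theorem gives $|\bar v_n|\le|v_n|$. Finally, for a kernel $Y$ let
\[
\mathcal R[Y](t,t')=\iint R(t,u)Y(u,u')R(t',u')\,\de u\,\de u' .
\]

The next statement contains everything we need from finite $N$. It is proved in the EM and uses neither (H2) nor (H3).

\begin{proposition}
Take a subsequence along which $(C_N,\bar C_N)$ converges in law, with limit law $\nu$ on $\mathcal X$. Then, jointly, $D_N(t)\to d_1(t,0)$ and $\Delta_N(t)\to2(C-\bar C)(t,t)$. For every pair in the support of $\nu$,
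\begin{equation}\label{basic}
\sigma^2\bar D(t,t)\le q_+,\qquad q(0)\ge\sigma^2,\qquad|\dot q|\le Kq,
\end{equation}
and $\dot q\ge-2q\,(\hat\mu(q)+K\sqrt q)$ if $c_1=0$.

Moreover, every Borel set of positive $\nu$-measure contains a pair in the support for which there are a continuous function $m\ge0$ and a constant $L_*<\infty$ satisfying
\begin{equation}\label{dmft}
\big|C-\mathcal R[h(C)]\big|(t,t')\le\sqrt{q_+}\,\big(P(t)+P(t')\big)+P(t)P(t'),
\end{equation}
where $P(t)=\sqrt{q_+}\,|R(t,0)|+\int_0^t|R(t,u)|\,m(u)\,\de u$, and
\begin{equation}\label{bessel}
\sum_jm(t_j)^2\le L_*^2\,\max_j\sum_k|\bar D(t_j,t_k)|
\end{equation}
for every finite family of times $t_j$.
\end{proposition}

When $P$ is negligible, Eq.~\eqref{dmft} is the usual equation for the correlation function. The function $m$ is the size of an additional force, which carries the memory of the algorithm. Inequality \eqref{bessel} limits how often this force can be large.

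To prove the Theorem, it suffices to prove (i) and (ii) for each pair with all the properties listed in the Proposition. Indeed, if the set of pairs for which they fail had positive measure, it would contain such a pair. We fix one from now on, and let $\theta_0=(1+\alpha)/2$.

\begin{lemma}\label{forget}
The function $m$ is bounded. If $t_j\to\infty$ and $d_{\theta_0}(t_j,0)\to0$, then $m(t_j)\to0$.
\end{lemma}

\begin{proof}
Equations \eqref{basic} and \eqref{bessel} give $m^2\le L_*^2q_+/\sigma^2$. By the Cauchy--Schwarz inequality,
\[
|\bar D(t_j,t_k)|^2\le d_{1/\theta_0}(t_j,0)\,d_{\theta_0}(t_k,0),
\]
which tends to zero as $k\to\infty$ at fixed $j$. Suppose that $m(t_j)\ge\delta>0$ along a subsequence. Thin it out so that $\sum_{k\ne j}|\bar D(t_j,t_k)|\le1$ for all $j$. Then \eqref{bessel} gives $n\delta^2\le L_*^2(1+q_+/\sigma^2)$ for every $n$, which is impossible.
\end{proof}

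\paragraph*{Maximum Lyapunov exponent --}
Assume now that $S\ge0$, as is the case under (H3). Every diagram then has non-negative weight, so $R\ge0$ and $d_\theta(t,s)\ge e^{-K(t-s)}$. Non-reciprocity enters through the following lemma, whose part (c) shows that a typical ladder has a positive density of rungs.

\begin{lemma}\label{ladder}
\begin{enumerate}
\item[(a)] For $s\le u\le t$, $\ d_\theta(t,s)\ge d_\theta(t,u)\,d_\theta(u,s)$.
\item[(b)] Let $\alpha\le\theta<\theta'$ and $\kappa=\sum_{n\ge0}(n+1)^2(\theta/\theta')^n$. For every partition $s=u_0<\dots<u_k=t$,
\[
d_\theta(t,s)\le\prod_{i=1}^k\kappa\,d_{\theta'}(u_i,u_{i-1}).
\]
\item[(c)] There are $\gamma>0$, depending only on $h,\hat\mu,\alpha,q_+$, and $t_*<\infty$ such that
\[
d_{\theta_0}(t,s)\le Ke^{-\gamma(t-s)}d_1(t,s)\qquad\text{for }t\ge t_*,\ 0\le s\le t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Keep only the diagrams in which no line joins a time before $u$ to a time after $u$.

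(b) We follow the proof of Bo\.zejko's ultracontractivity bound \cite{Boz}. On the Fock space $\bigoplus_n\mathcal H^{\otimes n}$, with vacuum $\Omega$, let $a_t^\dagger$ be left multiplication by $e(t)$ and let $a_t$ be its adjoint. Let $V(t,s)$ be the propagator generated by
\[
\sqrt\theta\,a_t^\dagger+\frac\alpha{\sqrt\theta}\,a_t-\mu(t).
\]
Expand $V$ in its Dyson series, and reduce each word using $a_ua_{u'}^\dagger=S(u,u')$. The cancelled letters form arches of weight $\alpha S$, so
\[
V(t,s)=\sum_n\sum_{j=0}^n\theta^{j/2}\Big(\frac\alpha{\sqrt\theta}\Big)^{n-j}\int R(t,u_1)\cdots R(u_n,s)\;a^\dagger_{u_1}\cdots a^\dagger_{u_j}a_{u_{j+1}}\cdots a_{u_n}\,\de^nu .
\]
In particular $|V(t,s)\Omega|^2=d_\theta(t,s)$. Each integral is the tensor $v_n$, viewed as a map $\mathcal H^{\otimes(n-j)}\to\mathcal H^{\otimes j}$, tensored with the identity. Its operator norm is at most $|v_n|$. Since $\alpha\le\theta$,
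\[
\|V(t,s)\|_{\rm op}\le\sum_n(n+1)\theta^{n/2}|v_n(t,s)|\le\sqrt{\kappa\,d_{\theta'}(t,s)} .
\]
Apply this to each factor of $V(t,s)=V(u_k,u_{k-1})\cdots V(u_1,u_0)$.

(c) If $c_1>0$, then $S(u,u)\ge c_1$ for all $u$. If $c_1=0$, then $\hat\mu(0)<0$, and the Proposition shows that $q\ge c$ after a finite time. In both cases there are $t_1$ and a constant $\delta>0$ of the model such that $S(u,u')\ge c$ for $u,u'\ge t_1$ and $|u-u'|\le\delta$. For $t\ge t_*=2t_1$, the interval $[\max(s,t_1),t]$ contains $n\ge(t-s)/(2\delta)-1$ windows of length $\delta$ with disjoint interiors.

Let $\theta'=(1+\theta_0)/2$. In the expansion of $d_1$, color each rung blue with weight $\theta'$ or red with weight $1-\theta'$. Select $k$ of the windows. Their endpoints cut $[s,t]$ into at most $2k+1$ pieces. Keep the diagrams in which no line joins different pieces, each selected window contains one red rung and nothing else, and all other rungs are blue. Different selections give disjoint sets of colored diagrams.

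A selected window has weight at least $c$, and hence at least $c$ times its own $d_{\theta'}$. Every other piece contributes its own $d_{\theta'}$. By (b), the selection contributes at least $c^k\kappa^{-2k-1}d_{\theta_0}(t,s)$. Summing over selections gives
\[
d_1(t,s)\ge\kappa^{-1}(1+c/\kappa^2)^n\,d_{\theta_0}(t,s). \qedhere
\]
\end{proof}

We can now prove the Theorem. As in \cite{SCS}, we compare the tangent dynamics, which involves $h'(C)$, with the equation for $C$, which involves $h(C)$. Since there is no time translation invariance, we make the comparison backwards from suitably chosen times.

\begin{proof}[Proof of (i)]
Let $\varepsilon\in(0,1/2)$ be a small constant of the model, to be chosen below. Put $\theta=\theta_0^{\,\varepsilon}$ and $\lambda=\varepsilon\gamma/4$, so that $\theta\ge1/2$ and $1-\theta\le\varepsilon$. Suppose that $\liminf\,(2t)^{-1}\ln d_1(t,0)<\lambda$.

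\emph{Step 1: choice of times.} The continuous function $\ln d_1(t,0)-2\lambda t$ is unbounded below. As in Pliss's lemma \cite{Pliss}, take a sequence of times $T\to\infty$ at which it attains its running minimum. Lemma~\ref{ladder}(a) gives
\[
d_1(T,s)\le\frac{d_1(T,0)}{d_1(s,0)}\le e^{2\lambda(T-s)},\qquad 0\le s\le T .
\]
H\"older's inequality gives $d_\theta\le d_{\theta_0}^{\,\varepsilon}d_1^{1-\varepsilon}$. Hence, by Lemma~\ref{ladder}(c),
\begin{equation}\label{w}
w(s):=\sqrt{d_\theta(T,s)}\le Ke^{-\varepsilon\gamma(T-s)/4}.
\end{equation}
On $[0,T]^2$ define
\[
W(s,s')=\sum_n\theta^n\big(v_n(T,s),v_n(T,s')\big),\qquad [W,Y]=\iint W(s,s')Y(s,s')\,\de s\,\de s' .
\]
The kernel $W$ is positive semidefinite, and $0\le W(s,s')\le w(s)w(s')$. Since $v_{n+1}(T,s)=\int v_n(T,u)\otimes e(u)\,R(u,s)\,\de u$, every bounded kernel $Y$ satisfies
\begin{equation}\label{rec}
[W,Y]=\mathcal R[Y](T,T)+\theta\,[W,S\,\mathcal R[Y]] .
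\end{equation}
Here and below, products of kernels are pointwise.

\emph{Step 2: the memory is negligible.} Let $E=|C-\mathcal R[h(C)]|$. We claim that
\begin{equation}\label{rho}
\rho_T:=E(T,T)+[W,SE]\to0 .
\end{equation}
By \eqref{vn} and Lemma~\ref{ladder}(a), $R(T,u)\le w(u)$ and $w(s)R(s,u)\le w(u)$. Therefore
\begin{equation}\label{Pbound}
P(T)+\int_0^TwP\le\sqrt{q_+}\,(1+T)\,w(0)+\int_0^T(1+u)\,w(T-u)\,m(T-u)\,\de u .
\end{equation}
For fixed $u$, we have $d_1(T-u,0)\le d_1(T,0)/d_1(T,T-u)\le e^{2\lambda T+Ku}$. Since $2\lambda<\gamma$, Lemma~\ref{ladder}(c) gives $d_{\theta_0}(T-u,0)\to0$. Lemma~\ref{forget} then gives $m(T-u)\to0$. By \eqref{w} and dominated convergence, the right side of \eqref{Pbound} tends to zero. Together with \eqref{dmft} and $\int w\le K/\varepsilon$, this proves \eqref{rho}.

\emph{Step 3: the effect of the non-linearity.} Choose $p\ge2$ with $c_p>0$, taking $p$ even unless $h$ is odd. Set $\Gamma=[W,|C|^p]$. Let $B=|C|$ if $h$ is odd, and $B=C$ otherwise. In both cases $S=h'(B)$ and $\mathcal R[h(B)]\ge B-E$. For odd $h$, this uses $R\ge0$ and $h(|z|)=|h(z)|$. Taking $Y=h(B)$ in \eqref{rec} yields
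\[
\theta\,[W,Bh'(B)-h(B)]\le(1-\theta)\,[W,h(B)]+\rho_T .
\]
The left side equals $\theta\sum_k(k-1)c_k[W,B^k]$. Every term is non-negative: pointwise if $B=|C|$, and by the Schur product theorem if $B=C$. The left side is thus at least $c_p\Gamma/2$. On the right, $|h(B)|\le K|C|\le K(\zeta+\zeta^{1-p}|C|^p)$ for every $\zeta>0$. Hence
\begin{equation}\label{gain}
\Gamma\le K\varepsilon\big(\zeta\,[W,1]+\zeta^{1-p}\,\Gamma\big)+K\rho_T .
\end{equation}

Let $I=\int_0^Tw^2$. The contribution of $s\in[T-1,T]$ shows that $I\ge c$. By \eqref{w}, the times with $T-s>K\varepsilon^{-1}\ln(1/\varepsilon)$ contribute at most $1$ to $\int w$. The Cauchy--Schwarz inequality on the remaining times gives
\begin{equation}\label{mass}
[W,1]\le\Big(\int_0^Tw\Big)^2\le K\varepsilon^{-1}\ln(1/\varepsilon)\,I .
\end{equation}

\emph{Step 4: $\Gamma\ge cI$ for small $\varepsilon$ and large $T$.} First consider the quiescent state, where $S\equiv c_1$ and $\mu\equiv\hat\mu(0)$. There
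\[
d_1(t,0)=\big|e^{t(\sqrt{c_1}(a^\dagger+\alpha a)-\hat\mu(0))}\,\Omega\big|^2,
\]
with $a^\dagger$ the unit shift on $\ell^2(\{0,1,\dots\})$. For $\sqrt\alpha<z<1$, the sequence $z^{n+1}-(\alpha/z)^{n+1}$ is an eigenvector of the adjoint $a+\alpha a^\dagger$. Its eigenvalue is $z+\alpha/z$, and it is not orthogonal to $\Omega$. Taking $z$ close to $1$ and using (H2), we find $\tau\ge1$ with $d_1(\tau,0)\ge3$ in the quiescent state.

On an interval of length $\tau$, $d_\theta$ depends continuously on $\theta$ and on $(S,\mu)$ in the uniform norm. Also $|\dot q|\le Kq$, so $|C|\le e^{K\tau}q(s)$ on $[s-\tau,s]^2$. There is therefore a constant $q_->0$ of the model such that, for small $\varepsilon$ and $s\ge\tau$,
\[
q(s)<q_-\ \Longrightarrow\ d_\theta(s,s-\tau)\ge2\ \Longrightarrow\ w(s)^2\le\tfrac12\,w(s-\tau)^2 .
\]
These times contribute at most $I/2$ to $I$. The times $s<\tau$ contribute $o(1)$ by \eqref{w}.

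At each remaining time $s$, we have $C(s,s')\ge q_-/2$ for $s-c\le s'\le s$. For these $s'$ we also have $R(u,s')\ge cR(u,s)$, by keeping only the diagrams with no mark in $[s',s]$. Hence $W(s,s')\ge c\,w(s)^2$. Integrating over $s'$ and $s$ gives $\Gamma\ge cI$.

\emph{Conclusion.} Insert \eqref{mass} and Step 4 in \eqref{gain}, with $\zeta=\varepsilon^{1/p}$. We obtain
\[
\Gamma\le K\varepsilon^{1/p}\ln(1/\varepsilon)\,\Gamma+K\rho_T .
\]
The constant $K$ does not depend on $\varepsilon$, on $\sigma$ or on the algorithm. For $\varepsilon$ small enough, it follows that $\Gamma\le2K\rho_T\to0$. This contradicts $\Gamma\ge cI\ge c$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\lambda$ be the constant just found. If $\theta^{1-\beta}2^\beta=1$ with $0<\beta<1$, H\"older's inequality gives $d_1\le d_\theta^{1-\beta}d_2^{\,\beta}$. Since $d_2(t,0)\le e^{Kt}$, taking $\beta$ small gives a constant $\theta\in(\alpha,1)$ of the model such that $d_\theta(t,0)\ge e^{\lambda t}$ for large $t$.

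Apply Lemma~\ref{ladder}(b) with $\theta'=1$ to blocks of length $\tau$, chosen so that $\ln\kappa\le\lambda\tau/2$. For large $n$,
\[
\sum_{i=1}^n\ln d_1\big(i\tau,(i-1)\tau\big)\ge\lambda n\tau/2 .
\]
By (H3), the rungs $h'(\bar C)$ are non-negative, so Lemma~\ref{ladder}(a) also holds for $\bar d$. With \eqref{basic}, this gives
\[
\sum_{i=1}^n\ln\bar d\big(i\tau,(i-1)\tau\big)\le\ln(q_+/\sigma^2).
\]
On one block, both ladder sums are at least $e^{-K\tau}$. They differ only in their rung kernels, on which they depend in a Lipschitz way in $L^1$. Since $C-\bar C$ is positive semidefinite, $|C-\bar C|(u,u')\le(\Delta(u)+\Delta(u'))/4$. Thus $|\ln d_1-\ln\bar d|\le K\int_{\rm block}\Delta$. Subtracting the two displays gives
\[
K\int_0^{n\tau}\Delta\ge\lambda n\tau/2-\ln(q_+/\sigma^2).
\]
This proves (ii), after decreasing $\lambda$.
\end{proof}

Within the class (H1)--(H3), the chaos described in \cite{FU} therefore survives any preparation by a stable algorithm followed by a small perturbation. Lemma~\ref{ladder}(c) needs a value of $\theta$ between $\alpha$ and $1$, and this is why the argument says nothing about gradient flows.

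The two quadratic models simulated in \cite{FU} are not fully covered. Their mixed model has $h'(z)=4g^2(1+z)$ and satisfies (H1) and (H2) above its quiescent threshold. It satisfies (H3) only if the confinement allows $q_+\le1$. Otherwise the Theorem shows that an orbit violating (i) must have $C(t,s)<-1$ at some pair of times. Their pure model satisfies neither (H2) nor (H3). We have not removed (H3), and we have not treated $\sigma=0$, times that grow with $N$, or the network of \cite{SCS}.

\section*{End Matter}

\paragraph*{Microscopic definition of the model --}
Let $G^{(p)}$ and $\tilde G^{(p)}$ be tensors of order $p+1$ with independent standard Gaussian entries, all collected in $G\in\R^M$. Then $f=\sqrt{1-\alpha}\,r+\sqrt\alpha\,\nabla H$, with
\[
r(x)=\sum_p\frac{\sqrt{c_p}}{N^{p/2}}\,G^{(p)}[\,\cdot\,,x^{\otimes p}],\qquad
H(x)=\sum_p\frac{\sqrt{c_p/(p+1)}}{N^{p/2}}\,\tilde G^{(p)}[x^{\otimes(p+1)}] .
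\]
Write $f(x)=\Phi(x)G$, where the $N\times M$ matrix $\Phi(x)$ has rows $\Phi_i(x)$. The matrix $\Phi(x)\Phi(y)^\top$ is given by \eqref{cov}. On the ball $\mathbb B=\{\|x\|^2\le q_+\}$, for every $g\in\R^M$,
\begin{equation}\label{Phi}
|\Phi(x)g|\le K|g|,\qquad|\nabla_x\Phi(x)g|\le K|g|/\sqrt N .
\end{equation}

Let $J(x)=\nabla f(x)$. By a net argument, with probability tending to one all the tensors have injective norm at most $K\sqrt N$. On this convex event $\mathcal E$, for $x,y\in\mathbb B$,
\begin{equation}\label{smooth}
\|f(x)\|\le K\|x\|,\qquad\|J(x)\|_{\rm op}\le K,\qquad\|J(x)-J(y)\|_{\rm op}\le K\|x-y\| ,
\end{equation}
and $\|f(x)\|\le K\|x\|^2$ if $c_1=0$. By (H1) and Gaussian concentration, with probability tending to one the flow also points into $\mathbb B$ on its boundary, with a fixed margin.

We replace $x(0)$ by its radial projection on $\mathbb B$. This changes it only with exponentially small $\xi$-probability, uniformly in $G$. The derivative of the projection is a contraction, and we absorb it in $U(t,0)$.

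\paragraph*{Tangent maps along arbitrary trajectories --}
Consider a product of $k$ matrices, the $i$-th being $J(x^i)$ or $J(x^i)^\top$. We claim that, in probability and uniformly over $x^1,\dots,x^k\in\mathbb B$,
\begin{equation}\label{free}
\tr(\text{product})-\sum_\pi\prod_{\{i,j\}\in\pi}\alpha_{ij}\,h'(\ip{x^i}{x^j})\to0 .
\end{equation}
The sum is over non-crossing pairings. We have $\alpha_{ij}=1$ if exactly one of the two factors is transposed, and $\alpha_{ij}=\alpha$ otherwise.

For fixed points, compress the matrices to the orthogonal complement of the $x^i$. On $\mathcal E$, this changes the normalized trace by $O(1/N)$. Differentiating \eqref{cov} shows that the compressed entries have covariance
\[
\E[J_{ab}(x)J_{cd}(y)]=h'(\ip xy)\,(\delta_{ac}\delta_{bd}+\alpha\,\delta_{ad}\delta_{bc})/N .
\]
The Wick expansion of the mean and variance of the trace \cite{AGZ} then gives \eqref{free} at fixed points, with errors that do not depend on the points.

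To take the supremum, we use concentration at speed $N^2$, in the spirit of \cite{Sub21}. By \eqref{Phi}, the normalized trace is $O(1/N)$-Lipschitz in $G\in\mathcal E$. A Lipschitz extension to $\R^M$ therefore deviates from its median by $\delta$ with probability at most $2e^{-b\delta^2N^2}$, for some $b=b(k)>0$. A union bound over a $\delta$-net of $\mathbb B^k$, of size $e^{O(N)}$, together with \eqref{smooth}, proves the claim.

Choose sets $\mathcal G_N\subset\mathcal E$, of probability tending to one, on which the flow points inward with a fixed margin and \eqref{free} holds uniformly for each fixed product. Put $\psi(G)=(1-\operatorname{dist}(G,\mathcal G_N))_+$. This function is $1$-Lipschitz, and by \eqref{Phi} all the estimates above persist on its support. From now on $G\in\operatorname{supp}\psi$ and times lie in a fixed bounded interval. Constants in $O(\cdot)$ may depend on this interval.

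The trajectory has bounded speed, so $(C_N,\bar C_N)\in\mathcal X$. The map $\xi\mapsto x(t)$ is $O(1)$-Lipschitz. Given $G$, the overlaps of $x$ and $x'$ therefore concentrate around $C_N$ and $\bar C_N$.

The Jacobian of \eqref{flow} is $J-\hat\mu$ plus a bounded matrix of rank one. By Duhamel's formula, the latter changes normalized traces of tangent maps by $O(1/N)$. Expanding in Dyson series and using \eqref{free}, we find
\begin{equation}\label{traces}
\begin{gathered}
\tr U(t,s)=R(t,s)+o(1),\qquad D_N(t)=d_1(t,0)+o(1),\\
\tr\big[U(t,0)^\top U'(t',0)\big]=\bar D(t,t')+o(1).
\end{gathered}
\end{equation}
Here $U'$ is the tangent map of $x'$, and the right sides are computed from $(C_N,\bar C_N)$. The errors are bounded, and tend to zero in $(\xi,\xi')$-probability uniformly in $G$. The right sides are continuous on $\mathcal X$. Since $D_N$ and $\Delta_N$ are equicontinuous in time, their tightness and joint convergence follow. The statements about $q$ follow from \eqref{flow}, \eqref{init} and \eqref{smooth}.

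Gaussian integration by parts gives $\sigma\,\E_\xi U_{ij}(t,0)=\E_\xi[x_i(t)\xi_j]$. By Bessel's inequality, $\sigma^2|\E_\xi U(t,0)|^2\le Nq_+$. With \eqref{traces}, this proves $\sigma^2\bar D(t,t)\le q_+$. It remains to prove \eqref{dmft} and \eqref{bessel}.

\paragraph*{DMFT for an initial condition that depends on the couplings --}
Let $\ell(G)=|\nabla A|/\sqrt N$, so that $\E\ell^2\le L^2$. The derivative of the trajectory with respect to $G$ is
\begin{equation}\label{Z}
Z(t)=U(t,0)\nabla A+\int_0^tU(t,s)\,\Phi(x(s))\,\de s,\qquad|Z(t)|^2=O\big(N(1+\ell^2)\big).
\end{equation}
Denote its rows by $Z_j$. We define the effective noise by subtracting the full reaction term:
\begin{equation}\label{eta}
\eta_i(t)=f_i(x(t))-\sum_j\partial_j\Phi_i(x(t))\cdot Z_j(t).
\end{equation}

\emph{Covariance of the noise.} Let $\varphi=\psi\,\chi(C_N,\bar C_N)$, where $\chi$ is a smooth function of finitely many values of the two kernels. Each such value has a $G$-gradient of norm $O(1+\ell)$ by \eqref{Z}, so $\E|\nabla\varphi|^2=O(1)$. We claim that
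\begin{equation}\label{wick}
\E\big[\varphi^2\ip{\eta(t)}{\eta(s)}\big]=\E\big[\varphi^2\,h(\ip{x(t)}{x(s)})\big]+o(1).
\end{equation}
For Sobolev vector fields $u,\tilde u$ on $\R^M$, the Gaussian divergence $\boldsymbol\delta u=u\cdot G-\operatorname{div}u$ satisfies \cite{Nua}
\[
\E[\boldsymbol\delta u\;\boldsymbol\delta\tilde u]=\E\big[u\cdot\tilde u+\Tr(\nabla u\,\nabla\tilde u)\big].
\]
At fixed $\xi$, take $u_i=\varphi\,\Phi_i(x(t))$, and let a tilde denote evaluation at time $s$. Then $\boldsymbol\delta u_i=\varphi\eta_i-\Phi_i\cdot\nabla\varphi$, and $\E\|\Phi\nabla\varphi\|^2=O(1/N)$. Also $N^{-1}\sum_iu_i\cdot\tilde u_i=\varphi^2h(\ip{x(t)}{x(s)})+O(1/N)$. Finally,
\[
\begin{split}
\Tr(\nabla u_i\nabla\tilde u_i)={}&(\Phi_i\cdot\nabla\varphi)(\tilde\Phi_i\cdot\nabla\varphi)
+\varphi^2\sum_{j,l}(\partial_j\Phi_i\cdot\tilde Z_l)(\partial_l\tilde\Phi_i\cdot Z_j)\\
&+\varphi\sum_j\Big[(\Phi_i\cdot\tilde Z_j)(\partial_j\tilde\Phi_i\cdot\nabla\varphi)+(\tilde\Phi_i\cdot Z_j)(\partial_j\Phi_i\cdot\nabla\varphi)\Big].
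\end{split}
\]
By \eqref{Phi} and the Cauchy--Schwarz inequality, the sum of this expression over $i$ is $O(|\nabla\varphi|^2+|Z|^2/N+|\tilde Z|^2/N)$. Its expectation is $O(1)$. Dividing by $N$ proves \eqref{wick}.

\emph{Localization at one pair of kernels.} Take a Borel set of positive $\nu$-measure. It contains a compact subset $\mathcal Y$ of the support, with $\nu(\mathcal Y)=a>0$. The kernels in $\mathcal X$ are uniformly Lipschitz. Hence there are finite families of functions $\chi_i$ as above, with $\sum_i\chi_i^2=1$ and supports of arbitrarily small diameter. Put $\varphi_i=\psi\chi_i$, and keep the indices with $\int_{\mathcal Y}\chi_i^2\,\de\nu>0$. For these indices and large $N$,
\[
\sum_i\E\varphi_i^2\ge a/2,\qquad\sum_i\E[\varphi_i^2\ell^2]\le L^2 .
\]
One of them therefore defines a probability measure $\E^*[\,\cdot\,]=\E[\varphi_i^2\,\cdot\,]/\E\varphi_i^2$ with $\E^*\ell^2\le2L^2/a$.

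Let the diameters tend to zero so slowly with $N$ that the error in \eqref{wick}, divided by $\E\varphi_i^2$, still vanishes on every bounded time interval. Along a further subsequence, the chosen supports shrink to a single pair $(C,\bar C)\in\mathcal Y$. Under $\E^*$, the noises $\xi,\xi'$ keep their law and remain independent of $G$. The order parameters converge to this pair, and
\begin{equation}\label{wick2}
\E^*\ip{\eta(t)}{\eta(s)}\to h(C(t,s)).
\end{equation}

\emph{The effective equation.} Insert \eqref{Z} in \eqref{eta}. The first term of \eqref{Z} gives the memory force
\[
b_i(t)=\sum_j\partial_j\Phi_i(x(t))\cdot\big(U(t,0)\nabla A\big)_j .
\]
For the second term, differentiating \eqref{cov} gives
\[
\partial_j\Phi_i(x)\cdot\Phi_l(y)=\frac{\alpha h'}N\,y_i\delta_{jl}+\frac{h'}N\,\delta_{il}y_j+\frac{\alpha h''}{N^2}\,y_iy_jx_l .
\]
Contract this with $U_{jl}(t,s)$. The first term gives $\alpha h'y_i\tr U$, and the other two give vectors with $\|\cdot\|=O(1/N)$. By \eqref{traces},
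\[
\partial_tx=-\mu(t)x(t)+\alpha\int_0^tS(t,s)R(t,s)x(s)\,\de s+\eta(t)+b(t)+o(1),
\]
where the error vanishes in $\E^*\|\cdot\|^2$. The Green function of this linear equation is $R$, by \eqref{R}. Thus
\begin{equation}\label{green}
x(t)-\int_0^tR(t,s)\eta(s)\,\de s=R(t,0)x(0)+\int_0^tR(t,s)b(s)\,\de s+o(1).
\end{equation}

Let $\Psi(x,y)$ be the $N\times M$ matrix with rows $\sum_iy_i\,\partial_j\Phi_i(x)$. By \eqref{Phi}, $\|\Psi(x,y)\|_{\rm op}\le K\|y\|$. With $(\cdot,\cdot)$ the Frobenius product,
\begin{equation}\label{dual}
\ip y{b(t)}=N^{-1}\big(U(t,0)^\top\Psi(x(t),y),\,\nabla A\big).
\end{equation}
It follows that $\|b(t)\|=O(\ell)$, and in the same way $\|\partial_tb(t)\|=O(\ell)$. Along a further subsequence, $\E^*\|b(t)\|^2$ therefore converges locally uniformly. Call its limit $m(t)^2$.

The right side of \eqref{green} has root-mean-square norm at most $P(t)+o(1)$. By \eqref{wick2}, the correlation of the vectors $\int R\eta$ tends to $\mathcal R[h(C)]$. The correlation of $x$ tends to $C$. The Cauchy--Schwarz inequality now gives \eqref{dmft}.

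\emph{The bound on the memory.} Fix $G$ and times $t_j$. Write $U_j=U(t_j,0)$ and $\Psi_j=\Psi(x(t_j),b(t_j))$, and set
\[
X=\sum_j\E_\xi\|b(t_j)\|^2,\qquad Y=\sum_jU_j^\top\Psi_j .
\]
The matrix $\nabla A$ does not depend on $\xi$. Hence \eqref{dual} gives $X=N^{-1}(\E_\xi Y,\nabla A)$, and
\[
X^2\le\frac{\ell^2}N|\E_\xi Y|^2=\ell^2\sum_{j,k}\E_{\xi,\xi'}\tr\big[U_j^\top\Psi_j\Psi_k'^{\top}U_k'\big],
\]
where primes refer to the second replica.

Differentiating \eqref{cov} once in each argument shows that $\Psi(x,y)\Psi(x',y')^\top$ is a multiple of the identity plus a matrix of rank at most four. Both parts have operator norm at most $K\|y\|\|y'\|$. Each trace above is therefore at most
\[
K\|b(t_j)\|\,\|b'(t_k)\|\,\Big(\big|\tr[U_j^\top U_k']\big|+O(1/N)\Big).
\]
Let $\varrho=\max_j\sum_k|\bar D(t_j,t_k)|$. This bounds the norm of the symmetric matrix with entries $|\bar D(t_j,t_k)|$. Using \eqref{traces} and $\|b\|=O(\ell)$, we obtain, uniformly in $G$ in the support of $\E^*$,
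\[
X^2\le\ell^2\big(K\varrho X+o(1)\,\ell^2\big).
\]
Thus $X\le(K\varrho+o(1))\,\ell^2$. Taking $\E^*$ proves \eqref{bessel} with $L_*^2=2KL^2/a$. This completes the proof of the Proposition. \qed

\paragraph*{Existence of regular attractors for $\alpha$ close to $1$ --}
Take $h(z)=z^p$ with $p\ge3$ odd, and $\hat\mu(z)=z^p-1$. Then (H1)--(H3) hold for large $q_+$. We use a known fact about the pure spherical model \cite{ABC,Sub17} (see also the discussion in \cite{HS}). With probability tending to one, the spherical Hessian of $H$ at a maximizer $x_*$ on $\|x\|=1$ is bounded above by a negative constant.

Write $\nabla H(x_*)=\mu_*x_*$, where $\mu_*$ is positive and bounded. For $\alpha=1$, the point $\sqrt q\,x_*$ is an equilibrium when $(q^p-1)\,q^{-(p-1)/2}=\mu_*$. The left side has a strictly positive derivative, so this equilibrium is radially stable. By homogeneity, its Jacobian is block diagonal, and the tangential block is a positive multiple of the spherical Hessian.

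By \eqref{smooth}, the symmetric part of the Jacobian stays uniformly negative on a ball of fixed $\|\cdot\|$-radius around this point. The flow points strictly into that ball. Both properties persist for $\alpha$ close to $1$, because $f$ and $J$ change by $O(\sqrt{1-\alpha})$ uniformly. The ball then contains a stable equilibrium that attracts all of it. Starting near its center with small $\sigma$ gives a negative MLE and $\Delta(t)\to0$. By the Theorem, no stable algorithm finds such a starting point with non-vanishing probability.

\end{document}
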